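\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\Ell}{\mathcal E}
\newcommand{\An}{\mathcal A}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Real}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\mathsf d}
\newcommand{\Nlin}{N_{\mathrm{lin}}}
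\newcommand{\Nker}{N_{\mathrm{ker}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An Optimal Kernel for Learning Parametric Elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which kernel should be used to learn the solution operator of an
elliptic PDE whose coefficient is affine in $P$ parameters. We construct an
explicit kernel from the convex hull of the values of the coefficient, and
prove that it is minimax optimal over all equations with that hull, up to a
factor polynomial in the sample size and the contrast. This holds for every
set of training inputs, at every test point, and for every solver accuracy.
The competitors include all separable kernels and intrusive reduced-basis
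methods. We then show that accuracy $\eps$ takes
$(\Gamma+o(1))\log^P(1/\eps)$ samples, where $\Gamma$ is a Monge--Ampère
capacity, and give matching non-asymptotic bounds in terms of the Hilbert
geometry of the set of elliptic parameters. As the contrast $\kappa$ grows,
$\Gamma$ is of order $\kappa^{(P-1)/2}$ for round parameter sets and of order
$\log^P\kappa$, with an explicit constant, for simple polytopes. For
trigonometric coefficients with at least three modes, it stays bounded.
\end{abstract}

\noindent\textbf{Keywords.} operator learning, kernel ridge regression,
parametric elliptic PDEs, minimax optimality, Kolmogorov widths, high contrast

\smallskip
\noindent\textbf{AMS subject classifications.} 68Q32, 46E22, 41A46, 32U20, 35J25

\section{Introduction}

Elliptic equations often have to be solved for many values of a parameter.
Operator learning replaces the repeated solves by a surrogate fitted to a few
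solutions, and kernel methods are among the simplest surrogates that perform
well \cite{batlle}. Their accuracy depends on the kernel, which is usually
selected by cross-validation from a short list.

Alberti, Holzleitner, Rosasco and Santacesaria \cite{ahrs} proposed to derive
the kernel from the equation. They showed that the solution operator of an
affine diffusion problem lies in the space of a Szegö kernel, that it never
lies in the space of a Gaussian kernel unless it vanishes, and that the Szegö
kernel learns it at rate $\exp(-\frac12N^{1/q})$ for $q>2P$. Membership in a
kernel space gives an upper bound, but it does not tell us whether another
kernel would do much better. This leaves three questions:
\begin{itemize}
\item Is there a best kernel for elliptic solution operators, and must it
change with the sampling distribution or the accuracy of the solver?
\item How many samples do actual elliptic problems require?
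\item How does this number depend on the coefficient, and in particular on
its contrast?
\end{itemize}
We answer these questions for any fixed number $P$ of parameters.

Our first contribution is an explicit kernel $k_B$, given in
\eqref{eq:kernel}. It depends only on a convex body $B$ containing the
normalized values of the coefficient. We construct one smooth elliptic problem
in the class defined by $B$ with the following property. For all training
inputs and every test point, the error of $k_B$ on \emph{any} problem in the
class is at most a polynomial factor times the error of the \emph{best}
combination of the training outputs on this one problem. Since the errors are
exponentially small, $k_B$ has the best worst-case exponential rate, however
the inputs are sampled. A reduced-basis method with access to the equation
cannot improve that rate. No Szegö kernel has this property, even for one
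parameter and uniform samples.

Our second contribution is the sample complexity of the class. We find its
exact leading constant as $\eps\to0$. We also give an elementary formula for
it that is sharp up to factors depending only on $P$, once $\eps$ is below a
fixed power of the inverse contrast.

Our third contribution is the dependence on the contrast $\kappa$. For the
class defined on a cube by uniform ellipticity alone, the number of samples is
asymptotically
\[
\frac1{P!}\binom{2P}{P}\Bigl(\frac{\log\kappa\,\log(1/\eps)}{\pi^2}\Bigr)^P
\qquad(\eps\to0,\text{ then }\kappa\to\infty),
\]
which extends Zolotarev's classical law to several variables. For the
trigonometric coefficient used in the experiments of \cite{ahrs}, with
$P\geq3$, the exponential rate of $k_B$ does not deteriorate at all as
ellipticity is lost.

Subsection~\ref{sec:related} discusses earlier work. Section~\ref{sec:setting}
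fixes the setting, Section~\ref{sec:kernel} defines the kernel, and
Section~\ref{sec:vrkhs} embeds the solution operators in its space.
Section~\ref{sec:overview} states the main results, which are proved in
Sections~\ref{sec:error} and~\ref{sec:examples}. The appendices contain a
Markov inequality and the facts on capacities that we use.

\subsection{Related work}\label{sec:related}

\paragraph{Analytic (holomorphic) operators}
Holomorphy on polydiscs and polyellipses underlies the polynomial
approximation of parametric PDEs \cite{cohendevore}. For fixed $P$ it gives
rates $\exp(-cN^{1/P})$ \cite{tran,bachmayrcohen}. Optimality results are
available for classes of holomorphic maps \cite{adcock,hoang,lizhang}, but
they do not by themselves apply to solution operators. The exact exponential
decay of the widths of bounded holomorphic functions is due to Zakharyuta and
Nivoche \cite{nivoche}, and we use the version of Bandtlow and Nivoche
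\cite{bn}. We prove that elliptic problems attain this decay for a domain that
we identify.

\paragraph{Vector-valued kernels}
Error bounds for kernel-based operator learning appear in
\cite{batlle,kempf,ahrs}. They concern a prescribed kernel and targets in its
space. Two arguments in \cite{ahrs} were our starting point: the explicit
solution $u_0/(1-cx)$ of its Example~4.8, and the spectral representation
along one parameter in its Appendix~C. Both serve there to exclude the
Gaussian kernel.

\paragraph{Parametric (elliptic) PDEs at high contrast}
For $P=1$ the spectral theorem reduces the problem to rational approximation.
This gives a logarithmic dependence on the contrast \cite{maday}, and the
sharp constant is Zolotarev's; see \cite{beckermann}. For $P\geq2$ the
operators do not commute, and this reduction is unavailable. Upper bounds by
local polynomial expansions are proved in \cite{bonito} and, uniformly in the
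contrast for a fixed partition into Lipschitz subdomains, in \cite{cdds}. Our
non-asymptotic upper bound uses the same device. We know of no earlier
matching lower bound, exact constant or optimal kernel for $P\geq2$.

\paragraph{Complex and convex geometry}
The domain of holomorphy below is familiar for multiphase composites
\cite{golden,milton}, and is an elliptic tube in the sense of Lempert
\cite{lempert}. Theorem~\ref{thm:embed} is a quantitative form of the
Fantappiè--Martineau duality \cite{aps}. For solution operators, the
distribution it produces is the Weyl functional calculus \cite{anderson}.
Volume growth in the Hilbert geometry of polytopes is studied in
\cite{vernicos}.

\section{Setting}\label{sec:setting}

Unless stated otherwise, $C,c>0$ denote constants that depend only on $P$ and
may change from line to line. A convex body is a compact convex set with
nonempty interior. We write $|\cdot|$ for the Euclidean norm of a vector and
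for the volume of a set.

\subsection{Operator learning}

Let $\X\subset\Real^P$ and let $\Y$ be a separable Hilbert space. We estimate
$F\colon\X\to\Y$ from
\begin{equation}\label{eq:data}
y_i=F(x_i)+\eps_i,\qquad\norm{\eps_i}_\Y\leq\delta,\qquad i=1,\dots,N.
\end{equation}
The inputs $x_i\in\X$ are arbitrary, and in particular may be random. The
number $\delta\in[0,1]$ is the accuracy of the solver.

We call a method a \emph{snapshot method} if its predictions lie in
$\operatorname{span}\{y_1,\dots,y_N\}$. The coefficients may depend on the
data, and on $F$ itself, in any way. Examples are ridge regression with a
separable kernel (with or without cross-validation), polynomial least squares,
and reduced-basis Galerkin methods.

\subsection{Parametric PDEs}

Let $\Omega\subset\Real^d$ be a bounded domain and let $\Y=H_0^1(\Omega)$ with
norm $\norm{\nabla\cdot}_{L^2}$. We consider the operator $F\colon x\mapsto y$
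defined by
\begin{equation}\label{eq:pde}
-\nabla\cdot(a(x,\cdot)\nabla y)=f,\qquad
a(x,s)=\phi_0(s)+\sum_{p=1}^Px_p\phi_p(s).
\end{equation}

\begin{definition}[Elliptic class]
Let $B\subset\Real^P$ be a convex body with $0\in B$. The class $\Ell(B)$
consists of the solution operators of \eqref{eq:pde} with
$\phi_p\in L^\infty(\Omega)$, $\phi_0\geq1$, $\norm f_{H^{-1}}\leq1$, and
\[
w(s):=(\phi_1(s),\dots,\phi_P(s))/\phi_0(s)\in B\quad\text{for a.e. }s.
\]
\end{definition}

The admissibility condition of \cite[Assumption~4.3]{ahrs} corresponds to the
cross-polytope $B=\{w:\sum_p|w_p|/\rho_p\leq1\}$. For a given equation, the
convex hull of the values $w(s)$ is usually much smaller. Put
\[
\ell_w(x)=1+w\cdot x,\qquad
\U=\{x\in\Real^P:\ell_w(x)>0\text{ for all }w\in B\}.
\]
Since $a(x,s)=\phi_0(s)\ell_{w(s)}(x)$, the convex set $\U$ consists of the
parameters for which every problem in the class is elliptic.

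\begin{assumption}\label{as:main}
The input space $\X\subset\U$ is a convex body. Its \emph{contrast} is
\[
\kappa=\max\{\ell_w(x)/\ell_{w'}(x):x\in\X,\ w,w'\in B\}.
\]
\end{assumption}

This assumption is in force throughout. The condition $0\in B$ is a
normalization: for $w_0\in B$, the substitution $x\mapsto x/\ell_{w_0}(x)$
replaces $B$ by $B-w_0$ and multiplies $F$ by a known scalar function. By
John's theorem and a linear change of parameters, we may also assume that $B$
has diameter at most $1$ and contains a ball of radius $1/(2P)$. The kernel is
always formed in such coordinates. Since $\ell_0=1$, we then have
\begin{equation}\label{eq:basic}
\kappa^{-1}\leq\ell_w(x)\leq\kappa,\qquad|w|\leq1,\qquad|x|\leq P\kappa
\qquad(w\in B,\ x\in\X).
\end{equation}

\subsection{Analytic (holomorphic) operators}

The domain that replaces the polydisc is
\[
\D=\{z\in\Cx^P:\ell_w(z)\neq0\text{ for all }w\in B\},
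\qquad\D\cap\Real^P=\U.
\]
For $z\in\D$, the values $\ell_w(z)$ form a compact convex set that contains
$1$ and omits $0$. Hence they lie in an open half-plane bounded by a line
through $0$, and the principal branch of $\log\ell_w$ is holomorphic on $\D$.

Let $\An(B)$ be the class of holomorphic maps $F$ from $\D$ to a complex
separable Hilbert space with
\begin{equation}\label{eq:resolvent}
\norm{F(z)}\leq\max_{w\in B}|\ell_w(z)|^{-1},\qquad z\in\D.
\end{equation}
As $\ell_0=1$, it contains the unit ball of $H^\infty(\D)$.

\begin{lemma}\label{lem:holo}
Every $F\in\Ell(B)$ extends to an element of $\An(B)$.
\end{lemma}

\begin{proof}
Let $z\in\D$ and $m=\min_w|\ell_w(z)|$. By convexity there is a unimodular
$\omega$ with $\re(\omega\ell_w(z))\geq m$ on $B$. Then
$\re(\omega a(z,\cdot))\geq m$, and the Lax--Milgram theorem gives
\eqref{eq:resolvent}. Inversion of operators preserves holomorphy.
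\end{proof}

No larger domain is possible, because constant coefficients give
$F=u_0/\ell_w$ for each $w\in B$.

\section{A kernel space for parametric PDEs}\label{sec:kernel}

Fix $r=\lfloor P/2\rfloor+2$ and define, for $x,x'\in\U$,
\begin{equation}\label{eq:kernel}
k_B(x,x')=\sum_{j=0}^r\int_B
\frac{(x\cdot x')^j}{\bigl[(1+w\cdot x)(1+w\cdot x')\bigr]^{j+1}}\,\mathrm dw.
\end{equation}
This kernel does not depend on $\X$, on the inputs, or on $\delta$. Equip the
Sobolev space $H^r(B)$ with the norm
$\norm\psi_{H^r}^2=\sum_{j\leq r}(j!)^{-2}\int_B|\nabla^j\psi|^2$. Then
\[
k_B(x,x')=\langle\varphi(x),\varphi(x')\rangle_{H^r},
\qquad\varphi(x)(w)=1/\ell_w(x).
\]
Hence the vector-valued reproducing kernel Hilbert space (VRKHS) of
$k_B\mathbb I_\Y$ consists of the maps $x\mapsto W\varphi(x)$, where
$W\colon H^r(B)\to\Y$ is a Hilbert--Schmidt operator.

We use kernel ridge regression with parameter $\lambda=\delta^2/N$:
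\begin{equation}\label{eq:krr}
\hat F(x)=\sum_{i=1}^N\hat\alpha_i(x)y_i,\qquad
\hat\alpha(x)=\bigl([k_B(x_i,x_j)]_{ij}+\delta^2\mathbb I\bigr)^{\dagger}
[k_B(x_i,x)]_i .
\end{equation}
Here $\dagger$ is the pseudoinverse, so that $\delta=0$ gives kernel
interpolation. For fixed $x$ and $\alpha\in\Real^N$, write
$\psi_\alpha=\varphi(x)-\sum_i\alpha_i\varphi(x_i)$. By the normal equations,
\begin{equation}\label{eq:variational}
\hat\alpha(x)\ \text{ minimizes }\ \norm{\psi_\alpha}_{H^r}^2+\delta^2|\alpha|^2.
\end{equation}

\section{VRKHS for analytic operators and parametric PDEs}\label{sec:vrkhs}

The next result substitutes for the spectral theorem when $P\geq2$. It writes
every solution operator as a superposition of the fractions $1/\ell_w$.

\begin{theorem}[VRKHS embedding]\label{thm:embed}
For every $F\in\An(B)$ there is a Hilbert--Schmidt operator $W$ on $H^r(B)$
with $\norm W_{\mathrm{HS}}\leq C$ and $F(x)=W\varphi(x)$ for $x\in\U$. In
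particular, $\Ell(B)$ lies in a ball of the VRKHS whose radius depends only
on $P$.
\end{theorem}

\begin{proof}
Expand $F=\sum_nF_n$ near $0$ in homogeneous polynomials, and define the
entire function $E=\sum_nF_n/n!$. For $\zeta\in\Cx^P$, the set
$K_\zeta=\{-w\cdot\zeta:w\in B\}\subset\Cx$ is compact and convex, and
contains $0$. If $\tau\notin K_\zeta$, then $\zeta/\tau\in\D$, and
\eqref{eq:resolvent} gives
$\norm{\tau^{-1}F(\zeta/\tau)}\leq1/\dist(\tau,K_\zeta)$. Integrating termwise
over a large circle, we find
\[
E(\zeta)=\frac1{2\pi i}\oint e^\tau\,\tau^{-1}F(\zeta/\tau)\,\mathrm d\tau.
\]
Move the contour to the convex curve $\dist(\tau,K_\zeta)=1$, whose length is
at most $2\pi(1+|\zeta|)$. For $\zeta=i\xi$ this yields
\[
\norm{E(i\xi)}\leq e(1+|\xi|)\exp\Bigl(\max_{w\in B}w\cdot\im\xi\Bigr),
\qquad\xi\in\Cx^P.
\]
Let $E^l$ be the coordinates of $E$ in an orthonormal basis. By the
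Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{hormander}, an entire
function with this bound is the Fourier transform of a distribution supported
in $B$. Thus $E^l(\zeta)=\langle W^l,e^{-w\cdot\zeta}\rangle$ with
$\operatorname{supp}W^l\subset B$. Since $2r-2>P$,
\[
\sum_l\norm{W^l}_{H^{-r}(\Real^P)}^2
\leq C\int_{\Real^P}(1+|\xi|)^{2-2r}\,\mathrm d\xi\leq C.
\]

A function in $H^r(\Real^P)$ that vanishes on $B$ is a limit of test functions
supported off $B$: dilate about an interior point of $B$, then mollify and
truncate. So $\langle W^l,\psi\rangle$ depends only on $\psi|_B$. By our
normalization, $B$ has an extension operator $H^r(B)\to H^r(\Real^P)$ of norm
at most $C$ \cite[Chapter~VI]{stein}. The $W^l$ are therefore the coordinates
of an operator $W$ on $H^r(B)$ with $\norm W_{\mathrm{HS}}\leq C$.

Comparing homogeneous terms gives $F_n(x)=W[(-w\cdot x)^n]$. Summing the
geometric series gives $F(x)=W\varphi(x)$ for small $x$. Both sides are real
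analytic on the convex set $\U$, so they agree on $\U$.
\end{proof}

\begin{remark}[Other equations]\label{rem:other}
The proof of Lemma~\ref{lem:holo} applies to
$(\mathbb I+\sum_px_pT_p)^{-1}u_0$ with $\norm{u_0}\leq1$, whenever the $T_p$
are self-adjoint with joint numerical range in $B$. All upper bounds below
hold for $\An(B)$, and hence for matrix-valued diffusion, linear elasticity
and conforming Galerkin discretizations. In particular, finite-element data on
a fixed mesh may be treated as exact. The discretization error is then simply
added to the learning error.
\end{remark}

\section{Overview of the main results}\label{sec:overview}

The Kolmogorov $N$-width of a set in a normed space is the infimum of its
maximal distance to a subspace of dimension at most $N$. Let $d_N$ be the
supremum over $F\in\Ell(B)$ of the $N$-width of $F(\X)$ in $\Y$. Let $E_N$ be
the infimum, over all sets of at most $N$ inputs, of
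\[
\sup_{F\in\Ell(B)}\ \sup_{x\in\X}\ \norm{F(x)-\hat F(x)}_\Y
\qquad(\delta=0).
\]
Define
\[
\Nlin(\eps)=\min\{N\geq1:d_N\leq\eps\},\qquad
\Nker(\eps)=\min\{N\geq1:E_N\leq\eps\}.
\]
Thus $\Nker$ samples suffice for $k_B$. Every snapshot method needs at least
$\Nlin$ samples, even if it selects them adaptively.

With $dd^c=2i\partial\bar\partial$, the Bedford--Taylor capacity of a Borel
subset $K$ of a domain $D\subset\Cx^P$ is
\[
\Capa(K,D)=\sup\Bigl\{\int_K(dd^cu)^P:
u\text{ plurisubharmonic on }D,\ 0\leq u\leq1\Bigr\}.
\]
We measure distances in $\U$ by the relative change of the coefficient:
\[
\md(x,x')=\max_{w\in B}\Bigl|\log\frac{\ell_w(x')}{\ell_w(x)}\Bigr|,
\qquad
\norm\xi_x=\max_{w\in B}\frac{|w\cdot\xi|}{\ell_w(x)}.
\]
The set $B_x=\{w/\ell_w(x):w\in B\}$ is a convex body containing $0$. For
$K\subset\U$, put
\[
V(K)=(2\pi^2)^{-P}\int_K|B_x-B_x|\,\mathrm dx.
\]
Up to normalization, this is the Holmes--Thompson volume of the Hilbert metric
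of $\U$.

\begin{theorem}[Main results]\label{thm:main}
Under Assumption~\ref{as:main}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For all inputs and all $\delta\in[0,1]$, the worst-case error of
\eqref{eq:krr} over $\Ell(B)$ is at most $A$ times that of any snapshot
method, where
\begin{equation}\label{eq:A}
A=C\sqrt N\,(\kappa\Lambda^2)^{P+2},\qquad
\Lambda=\min\bigl\{N,\log(6\kappa\sqrt N/\delta)\bigr\}.
\end{equation}
The error may be measured at a point, uniformly on $\X$, or in $L^2(\mu)$ for
any probability measure $\mu$ on $\X$. For scalar linear quantities of
interest, the pointwise and uniform statements hold against all algorithms.
\item As $\eps\to0$,
\[
\Nlin(\eps)\sim\Nker(\eps)\sim\Gamma\log^P(1/\eps),\qquad
\Gamma=\frac{\Capa(\X,\D)}{(2\pi)^PP!}.
\]
\item For $L\geq C\log(2\kappa)$, with $\Nc$ defined in \eqref{eq:Nc},
\[
c\,\Nc(L)\leq\Nlin(e^{-L})\leq\Nker(e^{-L})\leq C\,\Nc(L).
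\]
\item With $\X^+=\{x\in\U:\md(x,\X)\leq1\}$ and an absolute constant $C_0$,
\[
V(\X)\leq\Gamma\leq C_0^P\,V(\X^+).
\]
\end{enumerate}
\end{theorem}

The four parts are proved in the four subsections of
Section~\ref{sec:error}. Section~\ref{sec:examples} evaluates them at high
contrast.

\begin{remark}[Scope]
The factor $A$ is negligible against $\exp(-cN^{1/P})$ for fixed $P$, but it
gives no information when $P$ grows with $N$. The lower bounds are worst-case
over $\Ell(B)$, and an individual equation may be easier. For function-valued
data, they do not cover methods that reconstruct the coefficient from the
snapshots and then solve the equation again.
\end{remark}

\section{Error analysis}\label{sec:error}

\subsection{General error estimate}

\begin{theorem}[Comparison with one elliptic problem]\label{thm:general}
Let $N\geq1$ and $\delta\in[0,1]$. There are $F^\sharp\in\Ell(B)$, with
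$C^\infty$ coefficients and source, and vectors
$\eps_1^\sharp,\dots,\eps_N^\sharp\in\Y$ of norm $\delta$, with the following
property. For arbitrary $x_1,\dots,x_N,x\in\X$, put
\[
e^\sharp(x)=\dist\Bigl(F^\sharp(x),\
\operatorname{span}\{F^\sharp(x_i)+\eps_i^\sharp:1\leq i\leq N\}\Bigr).
\]
Then, for every $F\in\An(B)$ and all data \eqref{eq:data},
\begin{equation}\label{eq:general}
\norm{F(x)-\hat F(x)}\leq A\,e^\sharp(x).
\end{equation}
\end{theorem}

\begin{proof}
Put $\Theta=\kappa\Lambda^2$. We first bound the derivatives of $\psi_\alpha$
for arbitrary $\alpha\in\Real^N$. Let
$m=\max\{\norm{\psi_\alpha}_{L^\infty(B)},\delta|\alpha|\}$. If $\delta>0$,
then $\psi_\alpha(0)=1-\sum_i\alpha_i$ gives
\[
1+|\alpha|_1\leq m+2|\alpha|_1\leq3m\sqrt N/\delta.
\]
Hence Lemma~\ref{lem:markov} applies, whichever term attains the minimum in
\eqref{eq:A}, and
\begin{equation}\label{eq:markov}
\norm{\nabla^j\psi_\alpha}_{L^\infty(B)}\leq C_1\Theta^jm,\qquad0\leq j\leq r.
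\end{equation}
Choose a $(2C_1\Theta)^{-1}$-net $w_1,\dots,w_M$ of $B$, with
$M\leq C\Theta^P$. The case $j=1$ of \eqref{eq:markov} gives
$\norm{\psi_\alpha}_{L^\infty(B)}\leq\max_b|\psi_\alpha(w_b)|+m/2$. Thus
$m\leq\max\{2\max_b|\psi_\alpha(w_b)|,\delta|\alpha|\}$, and
\eqref{eq:markov} yields
\begin{equation}\label{eq:norming}
\norm{\psi_\alpha}_{H^r}^2+\delta^2|\alpha|^2\leq
C\Theta^{2r+P}\Bigl(\frac1M\sum_{b=1}^M\psi_\alpha(w_b)^2+\delta^2|\alpha|^2\Bigr).
\end{equation}

We now realize the last bracket by an elliptic problem. Take
$\chi_b\in C_c^\infty(\Omega)$ with values in $[0,1]$ and disjoint supports,
and $v_b\in C_c^\infty(\Omega)$ with $\norm{v_b}_\Y=1$ and $\chi_b=1$ on the
support of $v_b$. Set
\[
\phi_0=1,\qquad w(s)=\sum_b\chi_b(s)w_b\in B,\qquad
f=-M^{-1/2}\sum_b\Delta v_b.
\]
The $v_b$ are orthonormal, so $\norm f_{H^{-1}}=1$. The coefficient is
constant on the support of each $v_b$, so the solution operator is
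\begin{equation}\label{eq:sharp}
F^\sharp(x)=M^{-1/2}\sum_{b=1}^M\frac{v_b}{\ell_{w_b}(x)}.
\end{equation}
Take the $\eps_i^\sharp$ orthogonal to each other and to all $v_b$. The
bracket in \eqref{eq:norming} then equals
$\norm{F^\sharp(x)-\sum_i\alpha_i(F^\sharp(x_i)+\eps_i^\sharp)}^2$, whose
minimum over $\alpha$ is $e^\sharp(x)^2$.

Finally, Theorem~\ref{thm:embed} gives
$F(x)-\hat F(x)=W\psi_{\hat\alpha}-\sum_i\hat\alpha_i\eps_i$. Therefore
\[
\norm{F(x)-\hat F(x)}^2
\leq CN\bigl(\norm{\psi_{\hat\alpha}}_{H^r}^2+\delta^2|\hat\alpha|^2\bigr)
\leq CN\Theta^{2r+P}e^\sharp(x)^2,
\]
by \eqref{eq:variational} and \eqref{eq:norming}. It remains to note that
$2r+P\leq2P+4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
On the data $F^\sharp(x_i)+\eps_i^\sharp$, every snapshot method has error at
least $e^\sharp(x)$ at every $x$. Since $F^\sharp$ does not depend on $x$, we
may integrate \eqref{eq:general} or take its supremum.

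Now let the target be $\langle F(\cdot),g\rangle_\Y$, with $F\in\Ell(B)$ and
$\norm g_\Y\leq1$, observed with errors at most $\delta$. It belongs to
$\An(B)$, so \eqref{eq:general} applies. For the lower bound, fix $x$ with
$e^\sharp(x)>0$. Let $g$ be the normalized component of $F^\sharp(x)$
orthogonal to all $F^\sharp(x_i)+\eps_i^\sharp$. Then
$q=\langle F^\sharp,g\rangle$ satisfies $q(x)=e^\sharp(x)$ and
$|q(x_i)|=|\langle\eps_i^\sharp,g\rangle|\leq\delta$. Both $q$ and $-q$ are
consistent with zero data, so any algorithm errs by at least $e^\sharp(x)$ on
one of them.
\end{proof}

\begin{remark}[Other norms and finitely many materials]\label{rem:materials}
If the $v_b$ are translates of one bump of width $\asymp M^{-1/d}$, then
measuring $f$ and the outputs in $L^2(\Omega)$, as in \cite{ahrs}, costs only
a further factor $O(M^{2/d})$ for exact data.

If $d\geq2$, the lower bounds for $\Nlin$ persist when $w(s)$ must lie in a
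set $\Sigma$ with $\conv\Sigma=B$. Take thin bumps, so that
$\nabla v_b-(\partial_1v_b)e_1$ is small in $L^2$. On their supports, let
$w(s)\in\Sigma$ be a rapidly oscillating periodic function of $s_2$ with mean
$w_b$. Up to a small term in $H^{-1}$, the residual of \eqref{eq:sharp} is a
combination of the functions $(w(s)-w_b)\cdot x\,\partial_1^2v_b$. These tend
to zero weakly in $L^2$, hence in $H^{-1}$. So \eqref{eq:sharp} is reproduced
to any accuracy, uniformly on $\X$.
\end{remark}

\subsection{The exact exponential rate}

We compare $d_N$ and $E_N$ with two scalar widths, taken over $\Cx$. Let
$\varrho_N$ be the $N$-width of $\{1/\ell_w:w\in B\}$ in the space of bounded
functions on $\X$. Let $h_N$ be the $N$-width of the unit ball of
$H^\infty(\D)$ in $C(\X)$.

\begin{proposition}[Comparison of widths]\label{prop:widths}
With $A_N=C\kappa^{P+2}N^{2P+6}$,
\[
A_N^{-1}h_N\leq d_N\leq E_N\leq A_N\min\{d_N,\varrho_N\}.
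\]
\end{proposition}

\begin{proof}
The inequality $d_N\leq E_N$ holds because \eqref{eq:krr} is a snapshot
method. Take $F^\sharp$ with $\delta=0$, and let
$\eps>\min\{d_N,\varrho_N\}$. There is a complex subspace of dimension at most
$N$ within distance $\eps$ of every $F^\sharp(x)$. If $\eps>\varrho_N$, it is
obtained by approximating each $1/\ell_{w_b}$ in \eqref{eq:sharp}.

Let $\Pi$ be the orthogonal projection onto this subspace. Choose a basis
$\Pi F^\sharp(x_i)$ of $\operatorname{span}\Pi F^\sharp(\X)$ whose determinant
has maximal modulus. By Cramer's rule,
$\Pi F^\sharp(x)=\sum_i\alpha_i\Pi F^\sharp(x_i)$ with $|\alpha_i|\leq1$.
Hence $\norm{F^\sharp(x)-\sum_i\alpha_iF^\sharp(x_i)}\leq(N+1)\eps$. Taking
real parts, and adding inputs if there are fewer than $N$, we get
$e^\sharp\leq(N+1)\eps$ on $\X$.

By Theorem~\ref{thm:general}, interpolation at these inputs has error at most
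$A_N\eps$ on all of $\An(B)$. This bounds $E_N$. It also bounds $h_N$, since
scalar interpolants lie in the span of the $k_B(x_i,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The function $\max\{|z|,\max_w|\ell_w(z)|^{-1}\}$ is a continuous
plurisubharmonic exhaustion of $\D$. Let $\D_t$, $t>1$, be the set where it is
less than $t$. This set is bounded, and it is star-shaped because
$\ell_w(\vartheta z)=\ell_{\vartheta w}(z)$ for $0\leq\vartheta\leq1$. So it
is a strictly hyperconvex domain. Since $|1/\ell_w|\leq t$ on $\D_t$,
Theorem~\ref{thm:bn} gives, for large $t$,
\[
\liminf_{N\to\infty}\frac{-\log\varrho_N}{N^{1/P}}
\geq2\pi\Bigl(\frac{P!}{\Capa(\X,\D_t)}\Bigr)^{1/P}.
\]
By Lemma~\ref{lem:tube}(i), the right-hand side tends to $\Gamma^{-1/P}$ as
$t\to\infty$.

Conversely, let $\X'$ be a convex body in the interior of $\X$.
Lemma~\ref{lem:tube}(ii) provides $t$ and a holomorphic map
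$\Phi\colon\D\to\D_t$ that is injective on $\X$, with $\Phi(\X)\supset\X'$.
Composition with $\Phi$ shows that $h_N$ is at least the $N$-width of the unit
ball of $H^\infty(\D_t)$ in $C(\X')$. By Theorem~\ref{thm:bn} and
$\Capa(\X',\D_t)\geq\Capa(\X',\D)$,
\[
\limsup_{N\to\infty}\frac{-\log h_N}{N^{1/P}}
\leq2\pi\Bigl(\frac{P!}{\Capa(\X',\D)}\Bigr)^{1/P}.
\]
The infimum over $\X'$ is again $\Gamma^{-1/P}$, by Lemma~\ref{lem:tube}(i).
As $\log A_N=o(N^{1/P})$, Proposition~\ref{prop:widths} shows that both $d_N$
and $E_N$ equal $\exp(-(1+o(1))(N/\Gamma)^{1/P})$.
\end{proof}

\subsection{Non-asymptotic sample complexity}

Let $\bar x_1,\dots,\bar x_J$ be a maximal subset of $\X$ with pairwise
$\md$-distances at least $1$. The cells
$\X_j=\{x\in\X:\md(x,\bar x_j)\leq1\}$ are convex bodies that cover $\X$. By
\eqref{eq:basic}, $\md(x,x')\leq\kappa|x-x'|$ on $\X$, and so
$J\leq C\kappa^{2P}$.

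For each $j$, choose $w_1,\dots,w_P\in B$ maximizing
$|\det(w_p/\ell_{w_p}(\bar x_j))_p|$, and use the affine coordinates
$\xi_p=\ell_{w_p}(x)/\ell_{w_p}(\bar x_j)-1$. By Cramer's rule, every $w\in B$
satisfies
\begin{equation}\label{eq:local}
\frac{\ell_w(x)}{\ell_w(\bar x_j)}=1+\sum_pb_p\xi_p\quad\text{with }|b_p|\leq1.
\end{equation}
In particular, $|\xi|\asymp\norm{x-\bar x_j}_{\bar x_j}$. Let
$\sigma_{j,1},\dots,\sigma_{j,P}$ be the semiaxes, in these coordinates, of
the ellipsoid of maximal volume in $\X_j$. They are at most $C$. Define
\begin{equation}\label{eq:Nc}
\Nc(L)=\sum_{j=1}^J\prod_{p=1}^P
\Bigl(1+\frac L{\log(2+1/\sigma_{j,p})}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
We have $\Nc(L)\leq C\kappa^{2P}(1+L)^P$. Hence, for the values
$N\leq C\Nc(L)$ that occur below, $2\kappa A_N<e^{L/2}$ once
$L\geq C\log(2\kappa)$ with $C$ large. When $j$ is fixed, we write
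$\rho_p=(2+1/\sigma_{j,p})^{-1}\asymp\sigma_{j,p}$.

\emph{Upper bound.} By John's theorem, $\X_j$ lies in a box with half-sides
$P\sigma_{j,p}$. Divide it into $K^P$ congruent boxes. In each one that meets
$\X_j$, pick $x'\in\X_j$, and let $\tau$ be the coordinates of $x-x'$ along
the axes of the box. By \eqref{eq:local},
$\ell_w(x)/\ell_w(x')=1+\sum_pb_p'\tau_p$ with $|b_p'|\leq e\sqrt P$. For
$K=K(P)$ large, $|b_p'\tau_p|\leq\rho_p/(2P)$ on the small box.

Expand $\ell_w(x')/\ell_w(x)$ in a geometric series, and keep the monomials
$\tau^\nu$ with $\rho^\nu\geq e^{-2L}$. There are at most
$\prod_p(1+2L/\log(1/\rho_p))$ of them. The other terms sum to at most
$e^{-2L}\sum_{n\geq0}2^{-n}$. Thus $\varrho_N\leq2\kappa e^{-2L}$ for some
$N\leq C\Nc(L)$, and Proposition~\ref{prop:widths} gives $E_N\leq e^{-L}$.

\emph{Lower bound.} We construct bounded holomorphic functions on $\D$ that
are concentrated in individual cells. Fix $j$ and put
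\[
G=\Bigl(1+\sum_p\sqrt{1+\xi_p}\Bigr)^{-2}.
\]
On $\D$, the $P+1$ summands lie in a sector of opening less than $\pi/2$. So
$G$ is holomorphic and $|G|\asymp(1+|\xi|)^{-1}$ on $\D$. It is positive on
$\U$.

Let $0<\eta\leq1/4$. The set $\bar x_j+\eta(\X_j-\bar x_j)\subset\X$ contains
a box $Q_j$ with half-sides $\eta\sigma_{j,p}/\sqrt P$. On $Q_j$ we have
$|\xi|\leq C\eta$ and $\md(\cdot,\bar x_j)\leq1/2$. On every other box $Q_i$
we therefore have $\md(\cdot,\bar x_j)\geq1/2$, and so $|\xi|\geq c$ by
\eqref{eq:local}.

For an integer $n\geq1$, let $\mathcal P_j$ be the space of polynomials of
degree at most $n_p=\lfloor n/\log(1/\rho_p)\rfloor$ along the $p$th axis of
$Q_j$. Put $m=2Pn$, so that $\sum_pn_p\leq m$. A polynomial of degree $k$ that
is bounded by $1$ on $[-1,1]$ is bounded by $(1+2|z|)^k$ on $\Cx$. Applying
this in each variable and using $\sigma_{j,p}^{-n_p}\leq e^n$, we obtain
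\[
|G^mq|\leq(C/\eta)^m\norm q_{Q_j}\quad\text{on }\D,\qquad q\in\mathcal P_j,
\]
where $\norm\cdot_{Q_j}$ is the supremum norm. Define
\[
T_jq=\exp\Bigl(-\frac m{\eta^2}\,G^2\sum_p\xi_p^2\Bigr)G^mq.
\]
The function $G^2\sum_p\xi_p^2$ is bounded by $C$ on $\D$. It is at most
$C\eta^2$ on $Q_j$ and at least $c$ on the other boxes. Consequently, with
constants independent of $\eta$,
\[
\norm{T_jq}_{Q_j}\geq c_1^m\norm q_{Q_j},\qquad
\norm{T_jq}_{Q_i}\leq\bigl(C\eta^{-1}e^{-c/\eta^2}\bigr)^m\norm q_{Q_j}
\quad(i\neq j).
\]
Fix $\eta=\eta(P)$ so that the last bracket is at most $c_1/e$. Then also
$\norm{T_jq}_\D\leq C^m\norm q_{Q_j}$.

Suppose $e^m\geq2J$, and let $h=\sum_jT_jq_j$ with
$\max_j\norm{q_j}_{Q_j}=1$. Evaluating on a box where the maximum is attained
gives $\norm h_\X\geq c_1^m/2$, while $\norm h_\D\leq JC^m$. The functions
$\sum_jT_jq_j$ thus form a space of dimension
$\sum_j\dim\mathcal P_j\geq2^{-P}\Nc(n)$ on which
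$\norm h_\D\leq e^{C_2n}\norm h_\X$. A ball of radius $R$ in a subspace of
dimension greater than $N$ has $N$-width $R$ \cite[Chapter~II]{pinkus}. Hence
$h_N\geq e^{-C_2n}$ for $N<2^{-P}\Nc(n)$.

Take $n=\lfloor L/(2C_2)\rfloor$. For $L\geq C\log(2\kappa)$ we have
$e^m\geq2J$ and $\Nc(n)\geq c\Nc(L)$. Proposition~\ref{prop:widths} then gives
$d_N\geq e^{-L/2}/A_N>e^{-L}$ for $N<c\Nc(L)$.
\end{proof}

\subsection{The rate and the Hilbert volume}

We use the facts (C1)--(C5) listed in Appendix~\ref{app:capacity}. For
$x\in\U$, the complex ball $\{z:\norm{z-x}_x<1\}$ lies in $\D$. Moreover,
$\md(x,x')\leq1/4$ implies $\norm{x'-x}_x\leq e^{1/4}-1<1/e$. Applying (C3)
and (C5) to $\max\{0,1+\log\norm{z-x}_x\}$, we obtain
\begin{equation}\label{eq:ball}
\Capa\bigl(\{x'\in\U:\md(x,x')\leq1/4\},\D\bigr)\leq(2\pi)^P.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
The function
\[
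u(z)=\frac1\pi\max_{w,w'\in B}\bigl(\arg\ell_w(z)-\arg\ell_{w'}(z)\bigr)
\]
is continuous and plurisubharmonic on $\D$, with $0\leq u<1$. For $x\in\U$ we
have $\arg\ell_w(x+iy)=\arctan(w\cdot y/\ell_w(x))$. Fix $x_0\in\U$ and
$\eta\in(0,1)$, and let $H$ be the support function of $B_{x_0}-B_{x_0}$,
which is a norm. Then $u(x+iy)\geq(1-\eta)H(y)/\pi$ near $x_0$, and both sides
vanish for $y=0$. By (C4) and (C5),
\[
(dd^cu)^P\geq(1-\eta)^P\pi^{-P}P!\,|B_{x_0}-B_{x_0}|\,\mathrm dx
\]
on the real points near $x_0$. The density $|B_x-B_x|$ is continuous in $x$,
so $\Gamma\geq V(\X)$.

For the upper bound, take a maximal $1/4$-separated set $Z\subset\X$ for
$\md$. By \eqref{eq:ball} and subadditivity, $\Gamma\leq\#Z/P!$. For
$\bar x\in Z$, let $K$ be the real unit ball of $\norm\cdot_{\bar x}$. The
sets $\bar x+K/10$ are disjoint and lie in $\X^+$, since $\log(10/9)<1/8$. For
$x\in\bar x+K/10$,
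\[
B_x-B_x\supset\conv(B_x\cup-B_x)\supset\tfrac{10}{11}K^\circ.
\]
The Bourgain--Milman inequality \cite{bourgainmilman} states that
$|K||K^\circ|\geq c_0^P/P!$ for symmetric convex bodies, with $c_0$ absolute.
Thus $V(\bar x+K/10)\geq C_0^{-P}/P!$, and summing over $Z$ proves the claim.
\end{proof}

\section{Examples}\label{sec:examples}

We fix $B$ and let $\X$ approach the boundary of $\U$. In this section,
constants may also depend on $B$, but not on $\kappa$.

\subsection{Round and polyhedral parameter sets}

Let $P\geq2$, let $B$ be the Euclidean unit ball, and let $\X=\theta B$ with
$\theta\uparrow1$. Then $\kappa=(1+\theta)/(1-\theta)$, and $B_x$ is an
ellipsoid of volume $|B|(1-|x|^2)^{-(P+1)/2}$. Theorem~\ref{thm:main}(iv)
gives $\Gamma\asymp\kappa^{(P-1)/2}$. A power of the contrast is therefore
unavoidable in general. For polytopes the growth is logarithmic, and the bound
$\Gamma\geq V(\X)$ is asymptotically exact.

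\begin{theorem}[Zolotarev's law in several variables]\label{thm:polytope}
Let $\overline\U$ be a simple polytope with $v$ vertices, and let
$\X=\theta\overline\U$. As $\theta\uparrow1$,
\[
\Gamma\sim V(\X)\sim\frac v{P!}\binom{2P}P\Bigl(\frac{\log\kappa}{2\pi^2}\Bigr)^P.
\]
\end{theorem}

The class defined by uniform ellipticity on a cube has $v=2^P$. Composites of
$P+1$ materials with arbitrary geometry have $v=P+1$; see
Remark~\ref{rem:materials}.

\begin{proof}
Let $R=-\log(1-\theta)=\log\kappa+O(1)$. Call $\ell_w$ a facet form if $w$ is
a vertex of $B$. Then $\X$ is the set where all facet forms are at least
$e^{-R}$. At each vertex of $\overline\U$ exactly $P$ facet forms
$\ell_1,\dots,\ell_P$ vanish, and we use the coordinates $t_p=\log\ell_p$. For
a large fixed $R_0$ and large $R$, the cubes $Q=[-R,-R_0]^P$ attached to the
vertices are disjoint subsets of $\X$. Let $\Delta=\conv\{0,e_1,\dots,e_P\}$.
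Decomposing into orthants gives
\[
|\Delta-\Delta|=\sum_{k=0}^P\binom Pk\frac1{k!(P-k)!}=\frac1{P!}\binom{2P}P.
\]
Since $B_x$ contains $0$ and the gradients $\nabla_xt_p$, a change of
variables gives $V(\X)\geq v(2\pi^2)^{-P}|\Delta-\Delta||Q|$. This is the
lower bound.

For the upper bound, fix $\eta\in(0,1/2)$. Let $H$ be the support function of
$\Delta-\Delta$, so that $H(y)$ is the oscillation of $(0,y_1,\dots,y_P)$.
Define the convex function
\[
u(t)=\max\Bigl\{\frac{H(\im t)}{\pi(1-\eta)},\ \dist(\re t,Q)\Bigr\},
\qquad T=\{t\in\Cx^P:u(t)<1\}.
\]
If $R_0$ is large, the remaining facet forms are close to positive constants
on $T$, with arguments less than $\pi\eta/2$ in modulus. All facet forms then
lie in an open half-plane, so the coordinates $t$ identify $T$ with a
subdomain of $\D$. By (C3), $\Capa(Q,\D)\leq\int_T(dd^cu)^P$.

Where $\re t$ is interior to $Q$, (C5) evaluates the integral as
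$P!\,|\Delta-\Delta||Q|/(\pi(1-\eta))^P$. The rest of $T$ is covered by
$O(R^{P-1})$ unit balls. Since $u$ is Lipschitz, each contributes $O(1)$ by
(C1).

It remains to treat the part of $\X$ outside the cubes. It lies in a fixed
compact subset of $\overline\U$ containing no vertex. Near any point of this
subset, at most $P-1$ facet forms are small and the others are nearly
constant. Dividing the range of the logarithm of each small form into
intervals of length $1/4$, we cover this part by $O(R^{P-1})$ sets of
$\md$-diameter at most $1/4$. By \eqref{eq:ball}, its capacity is
$O(R^{P-1})$. Add the contributions, and let $R\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Globally supported modes}

For trigonometric expansions, ellipticity is first lost at isolated vertices
of the cube. The contrast then has a much weaker effect.

\begin{theorem}[Rates independent of the contrast]\label{thm:corner}
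Let $\max_B|w|_1=1$. Suppose that the set $W^*$ of maximizers is finite, that
its elements have no zero coordinate, and that
$1-|w|_1\geq c\dist(w,W^*)^\gamma$ on $B$ for some $\gamma\geq1$. Let
$\X=\theta[-1,1]^P$ with $\theta<1$ close to $1$. For $\eps\leq\kappa^{-C}$,
\[
\Nlin(\eps)\asymp\Nker(\eps)\asymp\log^P(1/\eps)\times
\begin{cases}
\log\kappa,&P=1,\\
\log\log\kappa,&P=2,\\
1,&P\geq3.
\end{cases}
\]
\end{theorem}

\begin{proof}
We have $\kappa\asymp(1-\theta)^{-1}$. On $[-1,1]^P$, the function
$\min_w\ell_w$ vanishes only at the vertices $x^*=-\operatorname{sign}w^*$
with $w^*\in W^*$. There are $O(1)$ centers $\bar x_j$ outside fixed
neighborhoods of these vertices, and they contribute $O(L^P)$ to
\eqref{eq:Nc}.

Fix $w^*$ and $x^*$. The zero set of $w\mapsto\ell_w(x^*)$ in $B$ is a convex
subset of $W^*$, and so equals $\{w^*\}$. Hence
$\ell_w(x^*)\geq c|w-w^*|^\gamma$. For $x$ in the cube and $w$ near $w^*$, we
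have $w\cdot(x-x^*)\asymp|x-x^*|$. It follows that
\[
\ell_w(x)\asymp\ell_w(x^*)+|x-x^*|
\qquad(w\in B,\ x\in[-1,1]^P\text{ near }x^*).
\]
Let $t=-\log|\bar x_j-x^*|$. By the last display, $\X_j$ contains a Euclidean
ball of radius $ce^{-t}$, and $|x-x^*|\asymp e^{-t}$ on $\X_j$. The values of
$t$ range up to $\log\kappa+O(1)$. Each unit interval contains $O(1)$ of them,
and their gaps are bounded.

Since $\X_j$ lies between two balls of radius $\asymp e^{-t}$, its semiaxes
$\sigma_{j,p}$ are comparable to $e^{-t}$ times the singular values of the map
$x-\bar x_j\mapsto\xi$. We have $c|y|\leq\norm y_{\bar x_j}\leq Ce^t|y|$, and
$y=w^*$ attains the upper bound up to a constant. For $y\perp w^*$,
\[
\norm y_{\bar x_j}\leq C|y|\max_{w\in B}\frac{|w-w^*|}{|w-w^*|^\gamma+e^{-t}}
\leq Ce^{t-t/\gamma}|y|.
\]
Thus one semiaxis is of order $1$, and the others lie between $ce^{-t}$ and
$Ce^{-t/\gamma}$. For $L\geq\log\kappa$ we conclude that
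$\Nc(L)\asymp L^P\sum_{1\leq t\leq\log\kappa}t^{1-P}$.
Theorem~\ref{thm:main}(iii) completes the proof.
\end{proof}

\begin{example}\label{ex:benchmark}
The experiments of \cite[Section~7.2]{ahrs} use
$\phi_p(s)=p^{-9/5}\sin(\pi ps_1)$, $s_1\in[0,1]$, and a constant $\phi_0$.
Let $\phi_*=\max_s\sum_p|\phi_p(s)|$, let $B$ be the convex hull of the curve
$(\phi_p/\phi_*)_p$, and let $\theta=\phi_*/\phi_0$. We check that
Theorem~\ref{thm:corner} applies for every $P$.

No $\phi_p$ vanishes at a maximizer of $\sum_p|\phi_p|$, since a zero creates
a convex kink. The signs of the $\phi_p$ determine the parities of the
integers $\lfloor ps_1\rfloor$. These increase with $p$ in steps of $0$ or
$1$, so they are determined as well. Each sign pattern therefore occurs on at
most one interval, where $\sum_p|\phi_p|$ is strictly concave. Hence $W^*$ has
at most one point in each orthant, and no zero coordinates. The growth
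condition is the \L{}ojasiewicz inequality for the semialgebraic set $B$.
\end{example}

\subsection{Comparison with the Szegö kernel}

Let $\X=[-1,1]^P$, and consider the kernel $\prod_p(1-c_px_px_p')^{-1}$ of
\cite{ahrs}. Its unit ball contains the unit ball of $H^\infty$ on the
polydisc with radii $c_p^{-1/2}$. Test the capacity of $\X$ in this polydisc
with $\frac2\pi\max_p|\im t_p|$, where
$t_p=\log\frac{1+\sqrt{c_p}z_p}{1-\sqrt{c_p}z_p}$. By (C5) and
Theorem~\ref{thm:bn}, any guarantee for kernel regression that uses only the
Szegö norm of the target needs at least $(\Gamma_c+o(1))\log^P(1/\eps)$
samples, where
\[
\Gamma_c=\frac1{P!}\prod_{p=1}^P\frac4{\pi^2}\log\frac{1+\sqrt{c_p}}{1-\sqrt{c_p}}.
\]
If the Szegö space contains all $1/\ell_w$, then the polydisc lies in $\D$,
that is, $\sum_p|w_p|c_p^{-1/2}\leq1$ on $B$.

We rescale the two previous theorems so that $\X=[-1,1]^P$. For the cube in
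Theorem~\ref{thm:polytope}, the condition forces $c_p\geq\theta^2$. The ratio
$\Gamma_c/\Gamma$ is then asymptotically at least $4^P/\binom{2P}P$, which is
about $\sqrt{\pi P}$. In Theorem~\ref{thm:corner} it forces
$1-c_p\leq C/\kappa$, so that $\Gamma_c/\Gamma\geq c\log^P\kappa$ for
$P\geq3$.

These statements compare guarantees. The last example compares actual errors,
under the random sampling used in \cite{ahrs}.

\begin{example}[Szegö interpolation is exponentially suboptimal]
Let $P=1$, $\X=[-1,1]$, $B=[-\theta,\theta]$ and $\delta=0$. Draw the $x_i$
independently from the uniform law $\mu$, and fix $x\in\X$ and any Szegö
parameter $c\in(0,1)$. We claim that, almost surely, the worst-case error of
Szegö interpolation at $x$ exceeds that of $k_B$ by a factor exponential in
$N$.

Let $I$ be the Szegö interpolant of $1/\ell_w$, and let
$b(z)=\prod_i(z-x_i)/(1-cx_iz)$. The rational function $1-\ell_wI$ vanishes at
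the $x_i$ and equals $1$ at $-1/w$, so it is $b/b(-1/w)$. Put
\[
S=\{-1/w:w\in B\}\subset\Cx\cup\{\infty\},\qquad
U(z)=\int\log\Bigl|\frac{z-t}{1-ctz}\Bigr|\,\mathrm d\mu(t).
\]
The function $U$ is continuous on the Riemann sphere. By the law of large
numbers, the worst-case Szegö error is at least
$\exp(N(U(x)-\min_SU+o(1)))$.

Let $D\Subset\D$ be a simply connected domain containing $\X$, with Green
function $g_D$. If $h\in H^\infty(D)$ vanishes at the $x_i$, then
$|h(x)|\leq\norm h_D\exp(-\sum_ig_D(x,x_i))$. By duality, some linear rule has
this error on all of $H^\infty(D)$. Apply it to \eqref{eq:sharp}, use
Theorem~\ref{thm:general}, and let $D$ increase to $\D$. The error of $k_B$ is
then at most $\exp(-N(\int g_\D(x,\cdot)\,\mathrm d\mu+o(1)))$.

The difference of the exponents,
$U(z)-\min_SU+\int g_\D(z,\cdot)\,\mathrm d\mu$, is superharmonic on $\D$ and
nonnegative on its boundary $S$. It does not vanish identically. Indeed, if
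$c>\theta$, it is not harmonic near $1/c\in\D$. If $c\leq\theta$, then $U$ is
not constant on $S$, since its derivative is unbounded at $1/c\in S$. By the
minimum principle, the difference is positive at $x$.
\end{example}

\appendix

\section{Auxiliary estimates}

The following Markov inequality adapts classical arguments for rational
functions with prescribed poles; see \cite{borwein}.

\begin{lemma}\label{lem:markov}
Let $N\geq1$ and $\psi=\sum_{i=0}^N\beta_i\varphi(x_i)$ with $x_i\in\X$, and
suppose $\norm\psi_{L^\infty(B)}\leq m$. Let $\Lambda\geq1$ satisfy either
$\Lambda\geq N$ or $e^\Lambda m\geq2\kappa|\beta|_1$. Then
\[
\norm{\nabla^j\psi}_{L^\infty(B)}\leq C(\kappa\Lambda^2)^jm,\qquad0\leq j\leq r.
\]
\end{lemma}

\begin{proof}
Fix $w,w'\in B$ and let $R(t)=\psi(w+t(w'-w))$. Each denominator in $R$ is
affine in $t$. It is at least $1/\kappa$ on $[0,1]$, where it varies by a
factor of at most $\kappa$. Its real part is therefore at least $1/(2\kappa)$
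when $\dist(\re t,[0,1])\leq1/(2\kappa)$.

Substitute $t=\frac12+\frac14(\zeta+\zeta^{-1})$, and put
$\sigma_0=\kappa^{-1/2}$ and $\sigma=\sigma_0/(2\Lambda)$. Then $|R|\leq m$ on
$|\zeta|=1$. Since $\cosh\sigma_0-1\leq1/\kappa$, the function $R$ is
holomorphic and bounded by $2\kappa|\beta|_1$ on
$e^{-\sigma_0}\leq|\zeta|\leq1$.

We claim that $|R|\leq e^5m$ on $|\zeta|=e^{-\sigma}$. If
$e^\Lambda m\geq2\kappa|\beta|_1$, this follows from the three-circles
theorem. If $\Lambda\geq N$, multiply $R$ by the Blaschke product of its at
most $N+1$ poles in the unit disc. The result is bounded by $m$. On
$|\zeta|=e^{-\sigma}$, each Blaschke factor has modulus at least
\[
\frac{e^{-\sigma}-e^{-\sigma_0}}{1-e^{-\sigma-\sigma_0}}
=\frac{\sinh((\sigma_0-\sigma)/2)}{\sinh((\sigma_0+\sigma)/2)}
\geq e^{-\sigma\coth(\sigma_0/4)}\geq e^{-5/(2\Lambda)},
\]
and the claim follows from $N+1\leq2\Lambda$.

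The ellipse $|\zeta|=e^{-\sigma}$ encloses the disc $|t|\leq\sigma^2/4$.
Cauchy's estimate thus gives
$|\nabla^j\psi(w)[(w'-w)^{\otimes j}]|\leq C(\kappa\Lambda^2)^jm$. The vectors
$w'-w$ fill a ball of radius $1/(2P)$ inside the unit ball. The coefficients
of a polynomial of degree at most $r$ are bounded by $C$ times its supremum on
such a ball, which completes the proof.
\end{proof}

\section{Capacities and the domain of holomorphy}\label{app:capacity}

A domain is strictly hyperconvex if it is the set $\{u<0\}$ for a continuous
plurisubharmonic exhaustion $u\colon D'\to(-\infty,1)$ of a bounded domain
$D'$.

\begin{theorem}[{\cite[Theorem~1.1]{bn}}]\label{thm:bn}
Let $D\subset\Cx^P$ be strictly hyperconvex, and let $K\subset D$ be compact
and non-pluripolar. The $N$-widths $a_N$ of the unit ball of $H^\infty(D)$ in
$C(K)$ satisfy
\[
\lim_{N\to\infty}\frac{-\log a_N}{N^{1/P}}
=2\pi\Bigl(\frac{P!}{\Capa(K,D)}\Bigr)^{1/P}.
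\]
\end{theorem}

Convex bodies in $\Real^P$ are non-pluripolar. We also use the following
standard facts \cite{klimek,guedj}, in which $u$ and $u'$ are locally bounded
plurisubharmonic functions.
\begin{enumerate}[label=(C\arabic*)]
\item $\Capa(K,D)$ is increasing, subadditive and inner regular in $K$,
decreasing in $D$, and invariant under biholomorphisms. The mass of
$(dd^cu)^P$ on a unit ball is at most $C$ times the $P$th power of the
oscillation of $u$ on the doubled ball.
\item Let $D$ be bounded and hyperconvex. For a Borel set $K\Subset D$,
$\Capa(K,D)$ is determined by the family of negative plurisubharmonic
functions on $D$ that are at most $-1$ on $K$. If $K$ is compact and
hyperconvex domains $D_t$ increase to $D$, then $\Capa(K,D_t)\to\Capa(K,D)$.
\item If $u$ is continuous on $\Cx^P$, $T=\{u<1\}$ is a bounded domain, and
$u\leq0$ on $K$, then $\Capa(K,T)\leq\int_T(dd^cu)^P$.
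\item If $u\geq u'$, then $(dd^cu)^P\geq(dd^cu')^P$ on the set $\{u=u'\}$.
\item If $H$ is the support function of a convex body $K\subset\Real^P$, then
$(dd^cH(\im z))^P$ is the measure $P!\,|K|\,\mathrm dx$ on $\Real^P$. If
$u=\log(1+|z|)+O(1)$ on $\Cx^P$, then $(dd^cu)^P$ has mass $(2\pi)^P$.
\end{enumerate}

Theorem~\ref{thm:bn} does not apply to $\D$ itself, which is a slit plane when
$P=1$. The next lemma allows us to pass to subdomains.

\begin{lemma}\label{lem:tube}
Let $\X'$ range over the convex bodies in the interior of $\X$ in $\Real^P$.
\begin{enumerate}[label=(\roman*)]
\item $\lim_{t\to\infty}\Capa(\X,\D_t)=\Capa(\X,\D)=\sup_{\X'}\Capa(\X',\D)$.
\item For each $\X'$ there is a holomorphic map $\Phi$ on $\D$, injective on
$\X$, with $\Phi(\D)\Subset\D$ and $\Phi(\X)\supset\X'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S(z)=\int_B\sqrt{\ell_w(z)}\,\mathrm dw$. For $z\in\D$, the integrand
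and $S(z)$ lie in one sector of opening less than $\pi/2$. Since $\ell_w$ is
affine in $w$, we have $|S|\geq c\max_w|\ell_w|^{1/2}$.

(i) The function $-\min_w\re(\sqrt{\ell_w}/S)$ is negative, continuous and
plurisubharmonic. Its modulus is at most
$C(\min_w|\ell_w|/\max_w|\ell_w|)^{1/2}$, which tends to zero as $z$ leaves
the compact subsets of $\D$. If $w_1,\dots,w_P\in B$ is a basis, the map
$z\mapsto((1+\sqrt{\ell_{w_p}(z)})^{-1})_p$ is bounded and injective. So $\D$
is biholomorphic to a bounded hyperconvex domain, and (C2) gives the first
equality.

A segment is not thin at its endpoints. Hence a plurisubharmonic function that
is at most $-1$ on the interior of $\X$ is at most $-1$ on $\X$. By (C2) the
two sets have the same capacity, and inner regularity gives the second
equality.

(ii) For $\eta>0$, define $\Phi(z)=z/(1+\eta S(z)^2)$. Let $\mathcal K$ be the
compact set of complex affine functions $\lambda$ on $B$ with
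$\re\lambda\geq0$ and $\max_B|\lambda|=1$. The function
$g(\lambda)=(\int_B\sqrt\lambda\,\mathrm dw)^2$ is continuous and nonzero on
$\mathcal K$. Either $\re g(\lambda)>0$, or all values of $\lambda$ lie
together with $g(\lambda)$ on one half of the imaginary axis. In both cases
$\lambda+\eta g(\lambda)$ has no zero on $B$. By compactness, its modulus lies
between two positive constants depending only on $\eta$ and $B$.

For $z\in\D$, choose $\omega\in\Cx$ such that $\lambda(w)=\omega\ell_w(z)$
belongs to $\mathcal K$ and has positive real part. Then
$g(\lambda)=\omega S(z)^2$, so $\Phi$ is well defined and
\[
\ell_w(\Phi(z))=\frac{\lambda(w)+\eta g(\lambda)}{\lambda(0)+\eta g(\lambda)}.
\]
This is bounded above and below in modulus, uniformly in $w$ and $z$. Hence
$\Phi(\D)\Subset\D$.

Finally, $\Phi$ is real on $\X$ and tends to the identity in $C^1(\X)$ as
$\eta\to0$. For small $\eta$, the map $x\mapsto x-\Phi(x)$ is a contraction on
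$\X$, so $\Phi$ is injective there. Moreover, $x\mapsto x'+x-\Phi(x)$ maps
$\X$ into itself for every $x'\in\X'$, and its fixed point solves
$\Phi(x)=x'$.
\end{proof}

\end{document}
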